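# The Oracle Complexity of Non-separable Convex Isotone Optimization on Every DAG, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotone optimization minimizes a function subject to order constraints given by a directed acyclic graph (DAG). Existing methods for non-separable objectives use the graph only inside a projection or surrogate step. We determine how many gradient evaluations are needed on each DAG, for variables in $[0,1]$ and convex objectives that are Lipschitz, smooth, or Hölder smooth in the Euclidean norm. The answer is a combinatorial count of the blocks of isotone labelings. Our upper and lower bounds agree up to a polylogarithmic factor in the relative accuracy, independent of the graph, and the lower bound covers randomized algorithms. For smooth objectives on sufficiently large graphs, the optimal relative error after $T$ evaluations is, up to logarithms, $T^{-2-1/(d-1)}$ on grids of fixed dimension $d\ge2$, $T^{-4}$ on chains, and $T^{-2}$ on complete binary trees.

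## Introduction

We study convex minimization under a partial order. Given a DAG $\mathcal G(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,p\}$, the problem is

$$
f^\star=\min_{x\in K}f(x),\qquad K=\{x\in[0,1]^p:\ x_u\le x_v\ \ \forall (u,v)\in\mathcal E\}. \tag{1}
$$

The box serves as the usual bound on the size of a solution.

Wang et al. (2022) solve separable isotone problems on arbitrary DAGs by merging and splitting blocks of equal variables. Many objectives are not separable, such as $\|y-Ax\|^2$ when a monotone signal is observed indirectly. For these, they place their solver inside projected gradient descent or majorization-minimization. This leaves a basic question open: *how many evaluations of $f$ and its gradient does a given DAG require?*

**Assumption 1.** *The function $f:\mathbb R^p\to\mathbb R$ is convex, and $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ in the Euclidean norm, for known $H>0$ and $\nu\in[0,1]$. If $\nu=0$, then $\nabla f$ may be any selection of subgradients.*

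A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $N(\epsilon)$ be the least number of queries with which a randomized algorithm, for every such $f$, finds $x\in K$ with $f(x)-f^\star\le\epsilon$ with probability at least $2/3$. Since $K$ has diameter $\sqrt p$, the relative accuracy is

$$\eta=\epsilon\big/\big(Hp^{(1+\nu)/2}\big).$$

We assume $\eta\le1/2$ throughout.

Blocks turn out to govern the non-separable problem too.

**Definition 1.** A *$k$-labeling* is a map $\lambda:\mathcal V\to\{1,\dots,k\}$ with $\lambda_u\le\lambda_v$ on every edge $(u,v)$. Its *blocks* are the connected components left after deleting the edges with $\lambda_u<\lambda_v$. The *block number* at scale $\delta>0$ is

$$
D(\delta)=\max_{k,\lambda}\ \sum_{B\text{ block of }\lambda}\min\Big\{1,\frac{|B|}{(k\delta)^2}\Big\}. \tag{2}
$$

Let $T^\star$ be the unique solution of

$$
T=D(\delta_T),\qquad \delta_T=(\epsilon T^\nu/H)^{1/(1+\nu)}. \tag{3}
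$$

Thus $T^\star=D(\epsilon/H)$ when $\nu=0$, and $T^\star=\min_\delta\max\{D(\delta),H\delta^2/\epsilon\}$ when $\nu=1$.

Our contributions are the following.

(1) We prove that, under Assumption 1, **every DAG** satisfies

$$
c\,T^\star-1\ \le\ N(\epsilon)\ \le\ C\,T^\star\log^{9/2}(1/\eta),
$$

where $c,C>0$ are absolute constants (Theorems 1 and 3). For $\nu=1$, the lower bound holds for convex quadratics, with one logarithm lost (Theorem 4).

(2) We give a randomized implementation that does not know $T^\star$ and solves polynomially many convex quadratic programs. It uses a factor $O(\log 2p)$ more queries (Theorem 2).

(3) We evaluate $T^\star$ for the standard constraint graphs in Table 1. The bounds that ignore the order are $\eta^{-1/2}$ for $\nu=1$ and $\eta^{-2}$ for $\nu=0$.

*Table 1: The order of $T^\star$ when $p\ge\eta^{-2}$. Constants for grids depend on $d$.*

| Graph | Smooth ($\nu=1$) | Lipschitz ($\nu=0$) |
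|---|---|---|
| Chain | $\eta^{-1/4}$ | $\eta^{-2/3}$ |
| Grid $\{1,\dots,q\}^2$ | $\eta^{-1/3}$ | $\eta^{-1}$ |
| Grid $\{1,\dots,q\}^d$, $d\ge3$ | $\eta^{-(d-1)/(2d-1)}$ | $\eta^{-2+2/d}$ |
| Complete binary tree | $\eta^{-1/2}$ | $\eta^{-2}$ |

After reviewing earlier work, we design and analyze the algorithm, prove the lower bounds, and compute the examples.

## Related Works

Most algorithms for isotone optimization assume separability. They include the pool adjacent violators algorithm (Ayer et al. 1955), interior point methods (Kyng, Rao, and Sachdeva 2015), and sequential block merging (Wang et al. 2022). Bach (2018) treats submodular objectives. For general convex objectives, an isotonic projection combined with subgradient or accelerated steps gives $O(\eta^{-2})$ and $O(\eta^{-1/2})$ queries on every DAG (Nemirovski and Yudin 1983; Nesterov 1983).

The closest work shows that a small feasible set can beat these rates. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) treat Lipschitz objectives on $\ell_r$ balls. Loginov et al. (2026) and Martínez-Rubio et al. (2026) treat smooth objectives, obtaining error $\tilde O(T^{-3})$ on the $\ell_1$ ball. Our outer loop shares the plan of Loginov et al.: run an accelerated level method (Lan 2015) around a stable center. They use the Steiner point, whose movement is controlled by the mean width of the feasible set (Bubeck et al. 2020).

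Mean width does not determine the complexity of (1). It gives the right exponent for the two-dimensional grid, but not for the chain. On higher-dimensional grids, the Gaussian width exceeds the diameter by a power of $p$. We instead use a center defined by a smoothed version of the Wills functional. We draw on the covering argument of Mourtada (2023) for that functional. Related potentials appear in contextual search (Liu, Paes Leme, and Schneider 2021).

The main step is to bound our potential by $D$ on an arbitrary DAG. The quantity $D$ is a block analogue of the largest union of $k$ antichains (Greene and Kleitman 1976). Families of mutually incomparable sets are studied by Fox and Pham (2024). Our minimax construction is inspired by partitions with low crossing number (Chazelle and Welzl 1989).

The lower bounds adapt the smoothing technique of Guzmán and Nemirovski (2015) and the Wishart technique of Braverman et al. (2020).

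## Proposed Algorithms

Dividing $f$ and $\epsilon$ by $H$, we take $H=1$. Convexity and Assumption 1 give

$$
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\|x-y\|^{1+\nu}. \tag{4}
$$

In (2) it suffices to take $k\le p$. Hence $D$ is continuous and nonincreasing, and

$$
\min\{1,p/\delta^2\}\le D(\delta)\le\min\{p,p/\delta^2\},\qquad D(t\delta)\ge D(\delta)/t^2\quad(t\ge1). \tag{5}
$$

It follows that $T^\star$ is well defined and $1\le T^\star\le p$. Also $\delta^\star:=\delta_{T^\star}$ lies in $[\eta\sqrt p,\sqrt p]$.

We write $\Pi_Q$ for Euclidean projection onto $Q$, and $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$. Implicit constants are absolute unless stated otherwise.

### Algorithm Architecture and Outer Loop

The algorithm maintains a point $x\in K$ and a bound $F\ge f(x)$. Each phase halves an upper bound on $F-f^\star$. It uses a center $z(Q)\in Q$, which is supplied by the inner loop.

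> **Algorithm 1** One phase.
>
> **Input:** $\gamma,\delta>0$ and $T\ge1$ with $\delta^{1+\nu}\le\gamma T^\nu$; $x\in K$ and $F$ with $f(x)\le F\le f^\star+2\gamma$.
>
> Set $\alpha=1/T$, $\sigma=\delta/12$, $Q=K$, and repeat:
>
> 1. *Inner loop:* find $z\in K$ with $\|z-z(Q)\|\le\sigma$.
> 2. Query $y=(1-\alpha)x+\alpha z$, and set $Q\leftarrow\{u\in Q: f(y)+\langle\nabla f(y),u-y\rangle\le F-\gamma\}$.
> 3. If $Q=\emptyset$, return $(x,F)$. Otherwise let $z'=\Pi_Q(z)$.
> 4. If $\|z'-z\|\le\delta/2$, make a *short step*: $x\leftarrow(1-\alpha)x+\alpha z'$ and $F\leftarrow F-\alpha\gamma/2$. Otherwise call the iteration a *deep cut*.

**Lemma 1.** *However the points $z\in K$ are chosen, a phase makes at most $4T$ short steps. If it returns, then $f(x)\le F\le f^\star+\gamma$.*

*Proof.* The linearization of $f$ at $y$ is at most $F$ at $x$ and at most $F-\gamma$ at $z'$. By (4), the point $x^+$ produced by a short step satisfies

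$$f(x^+)\le F-\alpha\gamma+(\alpha\delta/2)^{1+\nu}\le F-\alpha\gamma/2.$$

So $F\ge f(x)\ge f^\star$ is maintained, which allows at most $4T$ short steps. If $Q$ becomes empty, a minimizer of (1) violates one of the cuts. Since $F$ never increases, this gives $f^\star>F-\gamma$. ∎

To initialize, query $0$, choose $x\in K$ minimizing $\langle\nabla f(0),x\rangle$, and set

$$F=f(0)+\langle\nabla f(0),x\rangle+p^{(1+\nu)/2}.$$

Then $f(x)\le F\le f^\star+\epsilon/\eta$. Running phases with $\gamma=2^j\epsilon$ for $j=\lceil\log_2(1/\eta)\rceil-1,\dots,0$ yields an $\epsilon$-solution. It remains to bound the number of deep cuts.

### Inner Loop Design

Fix a symmetric matrix $S$ with eigenvalues in $[0,1]$, to be constructed from $\mathcal G$. For nonempty closed convex $Q\subseteq K$, define the convex function

$$
\Phi_Q(y)=\frac{\operatorname{dist}(Sy,Q)^2+\|y\|^2-\|Sy\|^2}{2\sigma^2}
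=\min_{x\in Q}\frac{\|y-Sx\|^2+\|x\|^2-\|Sx\|^2}{2\sigma^2}. \tag{6}
$$

Let $Y$ have density proportional to $e^{-\Phi_Q}$. The center and the potential are

$$
z(Q)=\mathbb E\,\Pi_Q(SY),\qquad Z(Q)=(2\pi\sigma^2)^{-p/2}\int e^{-\Phi_Q(y)}\,dy.
$$

The center is thus an average of isotonic regressions, each subject to the cuts made so far.

For a bounded set $\Omega$, its Wills functional is $W(\Omega)=(2\pi)^{-p/2}\int e^{-\operatorname{dist}(y,\Omega)^2/2}dy$. Put

$$
\Psi=\log W(SK/\sigma)+\max_{x\in K}\frac{\|x\|^2-\|Sx\|^2}{2\sigma^2}.
$$

**Lemma 2.** *A phase makes at most $3\Psi$ deep cuts.*

*Proof.* Suppose a deep cut changes $Q$ to $Q'$. Then $\operatorname{dist}(z(Q),Q')>5\sigma$. So some unit vector $a$ satisfies $\langle a,x\rangle\le\langle a,z(Q)\rangle-5\sigma$ on $Q'$.

We first show that $X=\langle a,SY-\Pi_Q(SY)\rangle$ is concentrated. Replace $\operatorname{dist}(Sy,Q)$ by $\operatorname{dist}(Sy+ta,Q)$ in (6), and let $\psi(t)$ be the logarithm of the resulting potential. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\psi$ is a finite concave function. Let $m$ be a supergradient at $0$. The inequality

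$$\operatorname{dist}(SY+ta,Q)^2\le\operatorname{dist}(SY,Q)^2+2tX+t^2$$

gives, for every real $t$,

$$
\log\mathbb E e^{-tX/\sigma^2}-\frac{t^2}{2\sigma^2}\le\psi(t)-\psi(0)\le mt.
$$

Equality holds at $t=0$, so $m=-\mathbb EX/\sigma^2$. Hence $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\sigma^2/2}$ for all $s$, and $\Pr(X>\mathbb EX+3\sigma)\le e^{-9/2}$.

A log-concave distribution gives mass at least $1/e$ to each closed half-space containing its mean (Lovász and Vempala 2007). Thus $\langle a,SY\rangle\ge\mathbb E\langle a,SY\rangle$ with probability at least $1/e$. With probability at least $1/e-e^{-9/2}>0.35$, we therefore have

$$\langle a,\Pi_Q(SY)\rangle\ge\langle a,z(Q)\rangle-3\sigma.$$

On this event, $\Pi_Q(SY)$ is at distance at least $2\sigma$ from $Q'$. Since $Q'\subseteq Q$ and $Q$ is convex,

$$\operatorname{dist}(SY,Q')^2\ge\operatorname{dist}(SY,Q)^2+\operatorname{dist}(\Pi_Q(SY),Q')^2.$$

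It follows that $Z(Q')/Z(Q)\le1-0.35(1-e^{-2})<e^{-1/3}$.

The potential never increases. By (6), it starts at no more than $W(SK/\sigma)$, and it is at least $\exp(-(\|x\|^2-\|Sx\|^2)/2\sigma^2)$ for any $x\in Q$. The bound follows. ∎

### Construction of the Smoother

We now show that a graph with small block number admits averaging operators that nearly preserve all isotone vectors. In this subsection and in Lemma 6, fix $0<\delta\le\sqrt p$ and write

$$D=D(\delta)\ge1,\qquad \ell=1+\log(p/\delta^2).$$

Let $b\ge\delta^2$ be an integer.

An *up-set* is a set $U\subseteq\mathcal V$ with $\mathbf 1_U\in K$. We use two classes of pseudometrics on $\mathcal V$, each with a parameter $\beta$.

- $\mathcal M_0$ is the convex hull of the pseudometrics $|\mathbf 1_U(u)-\mathbf 1_U(v)|$ over up-sets $U$. Its parameter is $\beta=3\ell$.
- $\mathcal M_1$ consists of the pseudometrics $\mu\le1$ for which some $h\in K$ satisfies $\mu(u,v)\le h_v-h_u$ whenever $u\preceq v$. Its parameter is $\beta=6\log_2(2p)$.

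For $x\in K$, the pseudometric $\mu_x(u,v)=|x_u-x_v|$ lies in both classes: use the level sets of $x$ for the first and $h=x$ for the second. The class $\mathcal M_1$ is needed only for the polynomial implementation.

**Lemma 3.** *Let $\mu$ belong to either class, let $X\subseteq\mathcal V$, and let $0<\rho\le1$. Suppose that, for each $v\in X$, fewer than $b$ points $u\in X$ have $\mu(u,v)<\rho$. Then there are a labeling with at most $\beta/\rho$ levels and a set $X'\subseteq X$ such that $|X'|\ge|X|/2$ and every block contains at most $4b$ points of $X'$.*

*Proof.* *The class $\mathcal M_0$.* Draw $s=\lceil\ell/\rho\rceil$ independent up-sets $U_i$ from a distribution representing $\mu$. Set $\lambda=1+\sum_i\mathbf 1_{U_i}$, which has at most $s+1\le3\ell/\rho$ levels. Each indicator is isotone, so the ends of an edge with equal labels belong to exactly the same sets $U_i$. This membership pattern is therefore constant on blocks.

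For $v\in X$, the expected number of points of $X$ sharing its pattern is at most $b+pe^{-\rho s}\le2b$. Let $X'$ consist of those $v$ for which this number is at most $4b$. Markov's inequality gives $\mathbb E|X'|\ge|X|/2$, so some outcome works.

*The class $\mathcal M_1$.* We use standard ball growing with $\tau=\rho/\log_2(2p)$. Choose a remaining point $v\in X$, and let $\Gamma_i$ be the set of remaining points within distance $i\tau$ of it. Take the least $i\ge0$ with $|\Gamma_{i+1}|\le2|\Gamma_i|$. Then $2^i\le p$, so $i\tau<\rho$ and $|\Gamma_i|<b$. Declare $\Gamma_i$ a cluster, delete $\Gamma_{i+1}$, and repeat. The union $X'$ of the clusters contains at least half of $X$, and different clusters are more than $\tau$ apart.

Slice $\mathcal V$ according to $\lfloor h_v/\tau\rfloor$. There are at most $2/\tau$ slices. Comparable points of $X'$ in the same slice belong to the same cluster. Split each slice $L$ into three consecutive levels:

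1. vertices that are not $\succeq$ any point of $X'\cap L$;
2. vertices $w$ with $u\preceq w\preceq v$ for some $u,v\in X'\cap L$;
3. the remaining vertices.

This is a labeling with at most $6/\tau=\beta/\rho$ levels, and $X'$ lies in the middle levels.

Assign a middle vertex $w$ to the common cluster of its witnesses $u,v$. Suppose $w\preceq w'$ are middle vertices of one slice, with witnesses $u,v$ and $u',v'$. Then $u\preceq v'$, so their clusters coincide. The assignment is thus well defined and constant on blocks, and each block meets at most one cluster. ∎

A *packing* $\mathcal P$ is a family of disjoint $b$-element subsets of $\mathcal V$, called cells. Let $V_0(\mathcal P)$ be the set of uncovered vertices, and define

$$
\operatorname{cost}(\mathcal P,\mu)=\frac1b\sum_{C\in\mathcal P}\ \sum_{u,v\in C}\mu(u,v).
$$

The *greedy packing* starts with $X=\mathcal V$. It finds the least $\rho$ such that some closed ball of radius $\rho$, centered in $X$, contains $b$ points of $X$. It removes $b$ such points as a cell and repeats.

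**Lemma 4.** *For $\mu$ in either class, the greedy packing, stopped as soon as $|X|\le72bD$, has cost at most $144\beta\ell D\delta\sqrt b$.*

*Proof.* Let $k=\lceil\sqrt b/\delta\rceil\le2\sqrt b/\delta$. Consider a step with $n=|X|>72bD$ and radius $\rho>0$. By minimality of $\rho$, Lemma 3 applies.

Keep the $k$ levels containing the most points of $X'$, or all levels if there are fewer. They contain at least $\frac n2\min\{1,k\rho/\beta\}$ such points. Merge each consecutive run of other levels into one level. The result is a $3k$-labeling in which the blocks of the kept levels are unchanged.

Since $(3k\delta)^2\le36b$ and $|B\cap X'|\le4b$, each of these blocks contributes at least $|B\cap X'|/(36b)$ to (2). Thus

$$D\ge\frac{n}{72b}\min\Big\{1,\frac{k\rho}{\beta}\Big\}.$$

As $n>72bD$, we obtain $\rho\le72\beta bD/(kn)$.

The cell costs at most $2b\rho$. The successive values of $n$ differ by $b$ and are at least $b$, so $\sum b/n\le1+\log(p/b)\le\ell$. Summing the costs and using $b/k\le\delta\sqrt b$ proves the claim. ∎

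Let $A_{\mathcal P}$ be the orthogonal projection that averages a vector over each cell and sets it to zero on $V_0(\mathcal P)$. Its columns have norm at most $b^{-1/2}$.

**Lemma 5.** *There is a convex combination $S_b$ of the matrices $A_{\mathcal P}$ such that $I-S_b=\operatorname{diag}(\pi)+R$, where $\pi\in[0,1]^p$ and, for all $x\in K$,*

$$
\sum_v\pi_v\le72bD,\qquad \|Rx\|_\infty\le1,\qquad \|Rx\|_1\le432\,\ell^2D\delta\sqrt b.
$$

*If $b>p$, then $S_b=0$.*

*Proof.* Consider the finite zero-sum game in which one player chooses a packing with $|V_0(\mathcal P)|\le72bD$ and the other chooses an up-set $U$. The payoff is $\operatorname{cost}(\mathcal P,\mu_{\mathbf 1_U})$. Cost is linear in the pseudometric, so Lemma 4 answers every mixed strategy of the second player.

By the minimax theorem, some random packing has expected cost at most $432\ell^2D\delta\sqrt b$ for every $\mu\in\mathcal M_0$. Put $S_b=\mathbb EA_{\mathcal P}$ and $\pi_v=\Pr(v\in V_0(\mathcal P))$. Then $Rx$ is the expectation of $x-A_{\mathcal P}x$ restricted to covered vertices. That vector has entries in $[-1,1]$ and $\ell_1$ norm at most $\operatorname{cost}(\mathcal P,\mu_x)$. If $b>p$, the only packing is empty. ∎

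Put $b_0=\lceil\delta^2\rceil$. Call $S$ a *$\Lambda$-smoother* if it is symmetric with eigenvalues in $[0,1]$, its columns have norm at most $b_0^{-1/2}$, and

$$\langle x,(I-S)x\rangle\le\Lambda\delta^2\qquad\forall x\in K.$$

If $\delta\le1$, then $I$ is a $0$-smoother. Otherwise $b_0\le2\delta^2$, and Lemma 5 shows that $S_{b_0}$ is an $O(\ell^2D)$-smoother.

### Convergence Analysis

Let $g$ be a standard Gaussian vector, and let $w(\Omega)=\mathbb E\sup_{a\in\Omega}\langle g,a\rangle$ be the Gaussian width. We use two known facts about bounded sets.

- $W(\Omega)\le e^{w(\Omega)}$. This is the inequality of McMullen (1991), applied to the closed convex hull; see also Mourtada (2023).
- $\Omega$ can be partitioned into $\exp(O(w(\Omega)^2/r^2))$ sets of diameter at most $r/2$. This is Sudakov's inequality (Vershynin 2018).

Also, $W$ is subadditive under unions, directly from its definition.

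**Lemma 6.** *If $S$ is a $\Lambda$-smoother, then $\Psi=O(\ell^{7/2}D+\Lambda)$.*

*Proof.* For $x\in K$, the eigenvalue condition gives

$$
\|x\|^2-\|Sx\|^2\le2\Lambda\delta^2,\qquad \|x-Sx\|^2\le\Lambda\delta^2. \tag{7}
$$

So the second term of $\Psi$ is $O(\Lambda)$.

For the first term, we bound the width of every subset of $SK$. Let $b_j=2^jb_0$, and let $J=O(\ell)$ be the first index with $b_J>p$. Put $S^{(0)}=S$ and $S^{(j)}=S_{b_j}$ for $j\ge1$. Since $S^{(J)}=0$, telescoping gives

$$
\langle g,Su\rangle=\sum_{j=1}^J\big\langle\xi^j,(I-S^{(j)})u\big\rangle,\qquad \xi^j=S^{(j-1)}\cdots S^{(0)}g.
$$

All factors are symmetric contractions. By the column bound for $S^{(j-1)}$, each coordinate of $\xi^j$ has standard deviation at most $s_j=\sqrt{2/b_j}\le1/\delta$.

Let $t_j=s_j\sqrt{2\ell}$, and take $\pi,R$ from Lemma 5 with $b=b_j$. For $u\in K-K$,

$$
\big\langle\xi^j,(I-S^{(j)})u\big\rangle\le\|\operatorname{diag}(\pi)\xi^j\|\,\|u\|+t_j\|Ru\|_1+2\sum_v(|\xi^j_v|-t_j)_+ .
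$$

The three terms are controlled by

$$
\mathbb E\|\operatorname{diag}(\pi)\xi^j\|\le12\sqrt D,\qquad t_j\|Ru\|_1=O(\ell^{5/2}D\delta),\qquad \mathbb E\sum_v(|\xi_v^j|-t_j)_+\le ps_je^{-\ell}\le\delta.
$$

Now let $\Omega\subseteq SK$ have diameter at most $r$. If $x,x'\in K$ and $Sx,Sx'\in\Omega$, then (7) gives $\|x-x'\|\le r+2\sqrt\Lambda\,\delta$. Fix $x'$, apply the bounds to $u=x-x'$, and sum over $j$. This yields

$$
w(\Omega)=O\big(\ell\sqrt D\,(r+r_0)\big),\qquad r_0=\big(\sqrt\Lambda+\ell^{5/2}\sqrt D\big)\delta. \tag{8}
$$

For $r\ge r_0$, Sudakov's inequality splits such a set into $\exp(O(\ell^2D))$ sets of diameter at most $r/2$. The set $SK$ has diameter at most $\sqrt p$, and $r_0\ge\delta$. After $O(\ell)$ rounds, $SK$ is therefore split into $\exp(O(\ell^3D))$ sets of diameter at most $r_0$. Subadditivity, McMullen's inequality and (8) give

$$
\log W(SK/\sigma)=O\big(\ell^3D+\ell\sqrt D\,r_0/\delta\big)=O(\ell^{7/2}D+\Lambda).\qquad∎
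$$

**Theorem 1.** *For every DAG, under Assumption 1, a deterministic algorithm finds an $\epsilon$-solution of (1) with $O(T^\star\log^{9/2}(1/\eta))$ queries, all at feasible points.*

*Proof.* In every phase use $T=T^\star$, $\delta=\delta^\star$, exact centers, and an $O(\ell^2D)$-smoother. The input condition holds because $\gamma\ge\epsilon$. Here $D=T^\star$ and $\ell=O(\log(1/\eta))$. By Lemmas 1, 2 and 6, a phase uses at most $4T^\star+3\Psi+1=O(\ell^{7/2}T^\star)$ queries. There are $O(\log(1/\eta))$ phases. ∎

### Extension to a Polynomial Implementation

**Theorem 2.** *For every DAG, under Assumption 1, a randomized algorithm given only $\mathcal G,H,\nu,\epsilon$ finds an $\epsilon$-solution within $O(T^\star\log^{9/2}(1/\eta)\log(2p))$ queries, with probability at least $2/3$. Its other work consists of $\operatorname{poly}(p,1/\eta)$ real operations, random draws, and convex quadratic programs of polynomial size.*

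*Proof.* *Computing the smoother.* The algorithm needs only $S$, since the coarser operators occur only in the analysis. We may assume $\delta>1$. Take $b=b_0$ and

$$\phi(\mathcal P,\mu)=|V_0(\mathcal P)|+\operatorname{cost}(\mathcal P,\mu).$$

For $\mu\in\mathcal M_1$, run the greedy packing until fewer than $b$ vertices remain. This needs no knowledge of $D$. Each cell costs at most its size, so Lemma 4 gives $\phi=O(\ell\log(2p)D\delta^2)$.

Apply online projected gradient ascent over $\mathcal M_1$, answering each iterate $\mu_t$ by its greedy packing $\mathcal P_t$. Projection onto $\mathcal M_1$ is a quadratic program in $(\mu,h)$ with $O(p^3)$ constraints. The payoffs are affine, and both their gradient norms and the diameter of $\mathcal M_1$ are $O(p)$. The average regret after $n$ rounds is therefore $O(p^2/\sqrt n)$ (Zinkevich 2003).

Take $n=p^4$ and $S=\frac1n\sum_tA_{\mathcal P_t}$. For $x\in K$,

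$$
\langle x,(I-S)x\rangle\le\frac1n\sum_t\phi(\mathcal P_t,\mu_x)=O(\ell\log(2p)D\delta^2).
$$

Thus $S$ is an $O(\ell\log(2p)D)$-smoother.

*Computing the centers.* The gradient $\nabla\Phi_Q(y)=(y-S\Pi_Q(Sy))/\sigma^2$ costs one quadratic program and is $2/\sigma^2$-Lipschitz. Integration by parts gives $\mathbb E\langle Y,\nabla\Phi_Q(Y)\rangle=p$, whence $\mathbb E\|Y\|^2\le p(1+2\sigma^2)$.

For a convex potential with $L$-Lipschitz gradient, the Langevin algorithm started at $0$ samples within total variation $\zeta$ in $\operatorname{poly}(p,L,\mathbb E\|Y\|^2,1/\zeta)$ steps (Durmus, Majewski, and Miasojedow 2019, Corollary 7, with Pinsker's inequality). Take $\zeta=\sigma/(4\sqrt p)$, so that the bias of $\Pi_Q(SY)$ is at most $\sigma/2$. By Chebyshev's inequality, an average of $O(p/(\sigma^2\kappa))$ independent projections is within $\sigma$ of $z(Q)$ with probability at least $1-\kappa$.

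*Finding $T$.* Try $T=1,2,4,\dots$ up to $2p$, with $\delta=\min\{\delta_T,\sqrt p\}$. Abort a trial after $CT\log^{9/2}(1/\eta)\log(2p)$ queries, and let $1/\kappa$ be three times this budget. By Lemma 1, every completed trial is correct. At the first $T\ge T^\star$ we have $D(\delta)\le T$, and all centers are accurate with probability at least $2/3$. Lemmas 1, 2 and 6 then show that this trial completes if $C$ is large enough. The budgets form a geometric series. ∎

## Lower Bounds

The blocks of a labeling can move independently. This gives a cube in which to hide the minimizer.

**Lemma 7.** *For every $\delta>0$, the set $K$ contains a cube $\{x^0+\sum_{i=1}^n\theta_ia_i:\theta\in[0,\delta]^n\}$ with orthonormal $a_i$ and $(D(\delta)-1)/2\le n\le D(\delta)$.*

*Proof.* Take $k,\lambda$ attaining (2). Greedily group the blocks so that each group contributes between $1$ and $2$ to the sum, leaving less than $1$ unused. The union $G_i$ of a group has at least $(k\delta)^2$ vertices. Put $a_i=\mathbf 1_{G_i}/\sqrt{|G_i|}$ and $x^0=(\lambda-1)/k$. Each displacement is constant on blocks and has entries in $[0,1/k]$, so it preserves all constraints. ∎

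**Theorem 3.** *For every DAG and every $\nu\in[0,1]$, we have $N(\epsilon)\ge cT^\star-1$.*

*Proof.* Use the cube with $\delta=64\delta^\star$. By (5),

$$(T^\star/4096-1)/2\le n\le T^\star.$$

It suffices to prove $N+1\ge n/9$ for $N=N(\epsilon)$ and $n\ge1$.

*The instances.* Draw $\theta$ uniformly from $[0,\delta]^n$, and put $\rho=\delta/(4n)$. With $u_i=\langle a_i,x-x^0\rangle$, define

$$
f(x)=\tfrac12\rho^\nu\varphi(u),\qquad \varphi(u)=\max_{\|s\|_1\le1}\Big\{\langle s,u-\theta\rangle-\frac\rho2\|s\|^2\Big\}.
$$

The gradient of $\varphi$ is the projection of $(u-\theta)/\rho$ onto the $\ell_1$ ball. It has norm at most $1$ and is $1/\rho$-Lipschitz, so $f$ satisfies Assumption 1. Also $f^\star=0$.

Write $m=\|u-\theta\|_\infty$. Since $\varphi(u)\ge m-\rho/2$, any output with $m>\delta/4$ has error greater than $\delta^{1+\nu}/(64n^\nu)\ge\epsilon$.

*A stronger oracle.* Projection onto the $\ell_1$ ball is soft thresholding. The maximizer has $|s_i|=(|u_i-\theta_i|-t)_+/\rho$ for some $t\ge0$, and $|s_i|\le1$ forces $t\ge m-\rho$. The value and gradient are therefore determined by the coordinates with $|u_i-\theta_i|>m-\rho$.

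We answer a query in two stages. First reveal $m$ and a coordinate $\theta_i$ attaining it. Then reveal exactly which coordinates satisfy $|u_i-\theta_i|>m-\rho$, together with their values. After either stage, $\theta$ is conditionally uniform on a product of intervals $I_i$, with revealed coordinates being single points. We track $\Sigma=\sum_i|I_i|$, which starts at $n\delta$.

For the first stage, let $\Delta(t)$ be the total length lost by intersecting each $I_i$ with $[u_i-t,u_i+t]$. Independence and $|I_i|\le\delta$ give $\Pr(m\le t)\le e^{-\Delta(t)/\delta}$. As $\Delta$ is continuous and nonincreasing, $\Pr(\Delta(m)\ge r)\le e^{-r/\delta}$ for all $r>0$. Thus $\mathbb E\Delta(m)\le\delta$. Revealing the maximizing coordinate removes at most $\delta$ more.

In the second stage, an interval of length $l>0$ is trimmed to length $l'\ge l-2\rho$ with probability $l'/l$, and otherwise becomes a point. Its expected new length is $l'^2/l\ge l-4\rho$. So one query reduces $\Sigma$ by at most $2\delta+4n\rho=3\delta$ in expectation.

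Treat the output as query $N+1$. Success implies $m\le\delta/4$, and hence $\Sigma\le n\delta/2$. By Markov's inequality, this has probability at most $6(N+1)/n$. Therefore $N+1\ge n/9$. ∎

**Theorem 4.** *For every DAG and $\nu=1$, randomized algorithms need at least $cT^\star/\log(2T^\star)-1$ queries, even when $f$ is known to be a convex quadratic.*

*Proof.* Let $M=GG^\top$, where $G$ is an $n\times n$ standard Gaussian matrix. Suppose $v_1,\dots,v_m$, with $m\le n-2$, are chosen adaptively from the earlier products $Mv_i$. We claim that, for any fixed vector $y$,

$$
\mathbb E\max_{u\in\operatorname{span}(v_1,\dots,v_m)}\{2\langle y,u\rangle-\langle u,Mu\rangle\}\le\frac{m}{n-m-1}\|y\|^2. \tag{9}
$$

The case $m=0$ is trivial. Otherwise we may take $v_1$ to be a unit vector. In an orthonormal basis beginning with $v_1$, the Bartlett decomposition reads

$$
M=\begin{pmatrix}a&\sqrt a\,\zeta^\top\\ \sqrt a\,\zeta&\zeta\zeta^\top+M'\end{pmatrix}.
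$$

Here $a\sim\chi^2_n$, $\zeta\sim\mathcal N(0,I_{n-1})$ and $M'$ are independent, and $M'$ has the law of $M$ in dimension $n-1$. The first product reveals only $a$ and $\zeta$, and later products can be simulated by products with $M'$.

Write $y=(y_1,y')$. Maximizing over the first coordinate gains $y_1^2/a$ and leaves the same problem for $M'$ and $y'-y_1\zeta/\sqrt a$. Since $\mathbb E(1/a)=1/(n-2)$, induction bounds the left side of (9) by

$$
\frac{y_1^2}{n-2}+\frac{m-1}{n-m-1}\Big(\|y'\|^2+\frac{n-1}{n-2}y_1^2\Big)\le\frac{m}{n-m-1}\|y\|^2.
$$

This proves the claim.

Now use Lemma 7 with $\delta=C\delta^\star\sqrt{\log(2T^\star)}$, and let $u$ denote the cube coordinates measured from its center. By (5), it suffices to rule out an algorithm with $N+1\le n/100$. Consider

$$f(x)=\frac{\langle u,Mu\rangle-2\kappa u_1}{18n}.$$

We use these standard facts:

- $1/(M^{-1})_{11}$ has law $\chi_1^2$.
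- With probability at least $0.98$, the eigenvalues of $M$ lie in $[c_1/n,9n]$ (Edelman 1988; Vershynin 2018).
- $\|M^{-1}e_1\|^2\le(M^{-1})_{11}/\lambda_{\min}(M)$, and the part of $M^{-1}e_1$ orthogonal to $e_1$ has a uniformly distributed direction.

Together they show that, with probability at least $0.9$,

$$\|M\|\le9n,\qquad (M^{-1})_{11}\ge\tfrac14,\qquad \|M^{-1}e_1\|_\infty\le C_1\sqrt{\log n}.$$

Take $\kappa=\delta/(2C_1\sqrt{\log n})$. On this event $f$ satisfies Assumption 1, and its minimizer $u=\kappa M^{-1}e_1$ lies in the cube.

Each query is simulated by one product with $M$. Count the output as a last query, and apply (9) with $y=e_1$ and $m=N+1$. The expectation is at most $1/98$, so the maximum is at most $1/8$ with probability at least $0.9$.

With probability at least $0.8$, the instance is therefore admissible and the error is at least $\kappa^2/(144n)$. Since $(\delta^\star)^2=\epsilon T^\star$ and $n\le T^\star$, this exceeds $\epsilon$ when $C$ is large enough. This contradicts success with probability $2/3$. ∎

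## Examples

**Proposition 1.** *Let $1\le\delta\le\sqrt p$ and $P=p/\delta^2$.*

*(a) If the largest antichain has size $\omega$, then $P^{1/3}/4\le D(\delta)\le\omega^{2/3}P^{1/3}$.*

*(b) On the grid $\{1,\dots,q\}^d$ with $d\ge2$, we have $D(\delta)=\Theta_d(P^{1-1/d})$.*

*(c) On a complete binary tree, directed away from or toward its root, $D(\delta)=\Theta(P)$.*

*Proof.* (a) Different blocks of one level are mutually incomparable. So the sum in (2) is at most $\min\{k\omega,P/k^2\}\le\omega^{2/3}P^{1/3}$. Conversely, cut a linear extension into $k=\lfloor P^{1/3}\rfloor$ nearly equal runs. Each run contributes at least $1/2$.

(b) For $m\le q$, divide the grid into $m^d$ boxes with sides between $q/(2m)$ and $2q/m$. They form at most $dm^{d-1}$ diagonals, along which each box lies entirely below the next.

Fix a $k$-labeling. On each diagonal, fewer than $k$ boxes have a nonconstant label, and the constant boxes lie in at most $k$ blocks. Every block containing no whole box is covered by nonconstant boxes. Hence the sum in (2) is at most

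$$dkm^{d-1}+\frac{d2^dP}{km}.$$

If $k^2\le P$, take $m=\lceil(P/k^2)^{1/d}\rceil$ to obtain $O_d(k^{2/d-1}P^{1-1/d})$. If $k^2>P$, the sum is less than $1$.

Conversely, take $m=\lfloor P^{1/d}\rfloor$. At least $m^{d-1}/d$ boxes share the same index sum. Give them label $2$, and give labels $1$ and $3$ to boxes with smaller and larger sums. Each middle box is a block of size at least $2^{-d}\delta^2$, which gives the lower bound.

(c) The upper bound follows from (5). For the lower bound, cut the tree at the greatest depth whose subtrees have at least $\delta^2$ vertices. A $2$-labeling makes these subtrees blocks. There are at least $P/4$ of them, and each contributes at least $1/4$. ∎

If $p\ge\eta^{-2}$, then $\delta^\star\ge1$. Substituting $D=\Theta(P^a)$ into (3) gives

$$T^\star=\Theta\big(\eta^{-2a/(1+\nu+2a\nu)}\big),$$

which yields Table 1.

## Conclusions

For convex objectives under Assumption 1, the block number determines the first-order oracle complexity of bounded isotone optimization on every DAG, up to a polylogarithmic factor in the relative accuracy. Chains and grids allow polynomially fewer gradient evaluations than the classical bounds, while complete binary trees do not. The implementation is polynomial, but we make no claim about its practical speed. It remains open to find the exact logarithmic factors and to attain these rates with nearly linear work per query.

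## References

Ayer, M.; Brunk, H. D.; Ewing, G. M.; Reid, W. T.; and Silverman, E. 1955. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26.

Bach, F. 2018. Efficient algorithms for non-convex isotonic regression through submodular optimization. In *NeurIPS*.

Braverman, M.; Hazan, E.; Simchowitz, M.; and Woodworth, B. 2020. The gradient complexity of linear regression. In *COLT*.

Bubeck, S.; Klartag, B.; Lee, Y. T.; Li, Y.; and Sellke, M. 2020. Chasing nested convex bodies nearly optimally. In *SODA*.

Bullins, B.; Guzmán, C.; Martínez-Rubio, D.; and Molina, M. 2026. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

Chazelle, B.; and Welzl, E. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4.

Durmus, A.; Majewski, S.; and Miasojedow, B. 2019. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 20. arXiv:1802.09188.

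Edelman, A. 1988. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9.

Fox, J.; and Pham, H. T. 2024. A multipartite analogue of Dilworth's theorem. arXiv:2401.00827.

Greene, C.; and Kleitman, D. J. 1976. The structure of Sperner k-families. *Journal of Combinatorial Theory A*, 20.

Guzmán, C.; and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31.

Kyng, R.; Rao, A.; and Sachdeva, S. 2015. Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. In *NeurIPS*.

Lan, G. 2015. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149.

Liu, A.; Paes Leme, R.; and Schneider, J. 2021. Optimal contextual pricing and extensions. In *SODA*.

Loginov, T.; Gasnikov, A.; Dorn, Y.; Shestakov, A.; Tupitsa, N.; Osmanov, O.; and Dvinskikh, D. 2026. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

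Lovász, L.; and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Martínez-Rubio, D.; Bullins, B.; Guzmán, C.; and Molina, M. 2026. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

Martínez-Rubio, D.; and Guzmán, C. 2026. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

McMullen, P. 1991. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111.

Mourtada, J. 2023. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27.

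Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, X.; Ying, J.; Cardoso, J. V. de M.; and Palomar, D. P. 2022. Efficient algorithms for general isotone optimization. In *AAAI*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
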